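# Exhaustive Scheduling for Queueing Systems with Simultaneous Service and Switching Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exhaustive scheduling, in which the server never leaves a queue before clearing it. Up to $K$ compatible queues may be served at once, and each change of schedule may cost time. For $K=1$, exhaustive service loses no capacity. We determine how much it can lose for larger $K$, assuming bounded i.i.d. traffic and allowing policies to know the traffic rates. In the worst case over systems and traffic, the best exhaustive policy stabilizes a fraction $(1+o(1))/\ln K$ of the capacity region as $K\to\infty$. We then identify the systems in which exhaustive service is nearly delay-optimal for all load directions. If the feasible schedules form a matroid, no capacity is lost, and the mean queue length at utilization $1-\epsilon$ can be kept at $O(\epsilon^{-1}\ln^{K-1}(1/\epsilon))$ along every fixed load direction. Every other system has a load direction along which, with Bernoulli arrivals, all exhaustive policies have mean queue length $\Omega(\epsilon^{-2})$, even when switching is free.

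## 1 Introduction

When switching takes time, a natural rule is to finish a queue before leaving it. A vehicle-actuated traffic signal keeps a lane green until the lane has emptied. A machine with setup times clears a buffer before it is retooled, and a directional antenna can drain the backlog of a client before it is steered elsewhere. Such rules are called *exhaustive*. Their visits lengthen automatically as congestion grows, so the share of time lost to switching falls.

For servers that attend one queue at a time, exhaustive service is well understood. Perkins and Kumar [15] analyzed clearing policies for deterministic manufacturing systems. Foss and Last [7] proved stability at every load below one for a broad class of exhaustive polling systems.

For simultaneous service, the standard tool is the Max-Weight policy of Tassiulas and Ephremides [17]. Several modifications retain throughput-optimality under switching overhead, including cone policies [1], variable frames [3] and Adaptive MaxWeight [18]. The Biased Max-Weight policies of Hsieh, Hou and Liu [11] also belong to this group. All of these may leave a queue that still has a backlog. Hsieh, Hou and Liu remark that it is unclear whether exhaustive policies can achieve optimal throughput when several queues are served together.

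The results we know of concern particular exhaustive rules. Boon et al. [2] study intersections whose lanes form disjoint groups served in cyclic order. They show that no capacity is lost. Assuming that each group has a unique most loaded lane, they use an averaging principle to obtain delays of order $1/\epsilon$. Feuillet, Proutière and Robert [6] study the random capture algorithm on conflict graphs, and Ghaderi, Borst and Whiting [8] show that algorithms of this kind can be unstable on a six-node graph. This leaves open whether another exhaustive rule would succeed.

On the deterministic side, van den Heuvel and Thomassé [10] show that every feasible rational load on a matroid has a cyclic plan with one service interval per element. Mendoza-Cadena et al. [14] study perpetual scheduling, in which a visit takes unit time and removes a backlog of any size. They obtain a backlog bound of 2 for matroids and a worst case of $\Theta(\log N)$ for general systems with $N$ elements. Our results resemble theirs but do not follow from them. Here the length of a visit grows with the backlog, and visits to different queues may overlap only partly.

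In this paper we ask what the *best* exhaustive policy can achieve. Traffic is bounded and i.i.d. over time, and policies may know the rates.

- **Throughput.** A randomized exhaustive policy is stable whenever the utilization is below $1/(1+(1+\sqrt{1+\ln K})^2)$, whatever the number of queues (Theorem 1). For large $K$, some systems are unstable under all exhaustive policies once the utilization reaches $1/(\ln K-7\ln\ln K)$ (Theorem 2). This second result is for equal rates. It holds for constant traffic with any overhead, and for random traffic with large enough overhead.
- **Delay.** If the schedules form a matroid, an exhaustive policy has mean queue length $O(\epsilon^{-1}\ln^{K-1}(1/\epsilon))$ along each fixed load direction (Theorem 3). Otherwise, some Bernoulli traffic forces $\Omega(\epsilon^{-2})$ on all exhaustive policies (Theorem 4).

Sections 2 and 3 give the model and preliminaries. Sections 4 and 5 treat throughput, and Sections 6 and 7 treat delay. Section 8 gives examples, and Section 9 concludes.

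## 2 Notation and System Model

### 2.1 Network Model

We use the slotted model of [11]. The queues are indexed by $\mathcal N=\{1,\dots,N\}$. The *feasible schedules* form a family $\mathcal I$ of subsets of $\mathcal N$ that contains all singletons and is closed under taking subsets. Every schedule has at most $K$ members.

In slot $t$ the server holds a schedule $B(t)\in\mathcal I$ and is in either ACTIVE or SWITCH mode. Let $M(t)$ be the indicator of ACTIVE mode, with $M(0)=1$. The server may change its schedule after any ACTIVE slot. It then holds the new schedule in SWITCH mode for $T_s\ge0$ slots before becoming ACTIVE again. Unlike [11], we allow $T_s=0$ and schedules that are not maximal. Both extensions strengthen our negative results.

### 2.2 Traffic Model

In slot $t$, queue $i$ receives $A_i(t)\le A_{\max}$ jobs and can complete $S_i(t)\le S_{\max}$ jobs if it is served. These are nonnegative integers with means $\lambda_i$ and $\mu_i>0$. The vectors $(\mathbf A(t),\mathbf S(t))$ are i.i.d. over $t$. Put $\rho_i=\lambda_i/\mu_i$ and $\mu_{\min}=\min_i\mu_i$. For a set of slots $\mathcal T$, write $A_i(\mathcal T)$ and $S_i(\mathcal T)$ for the sums over $\mathcal T$.

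A policy chooses $B(t)$ using the rates, the traffic before slot $t$, and independent randomization.

### 2.3 Queue Dynamics

The queues start empty and evolve by

$$Q_i(t+1)=\big(Q_i(t)-M(t)\mathbb 1\{i\in B(t)\}S_i(t)\big)^++A_i(t).$$

Queue $i$ is *cleared* in slot $t$ if the slot is ACTIVE, $i\in B(t)$, and $S_i(t)\ge Q_i(t)$.

We write $|\mathbf Q|=\sum_iQ_i$, and $x(X)=\sum_{i\in X}x_i$ for a vector $x$. We abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ to $X+i$ and $X-i$. The letter $C$ denotes a finite constant that may change from line to line.

## 3 Preliminaries

### 3.1 Stability and Exhaustive Policies

**Definition 1 (Strong stability).** The mean queue length is

$$\bar Q=\limsup_{\mathbb T\to\infty}\frac1{\mathbb T}\sum_{t<\mathbb T}\mathbb E|\mathbf Q(t)|.$$

The system is *strongly stable* if $\bar Q<\infty$.

Strong stability implies $\mathbb E|\mathbf Q(t)|/t\to0$. Indeed, the increments are bounded, so $\mathbb E|\mathbf Q(t)|\ge\delta t$ would make the average up to time $t$ of order $t$.

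**Definition 2 (Utilization factor).** Let

$$\beta^*(\rho)=\min\Big\{\sum_{I\in\mathcal I}\beta_I:\ \beta\ge0,\ \sum_{I\ni i}\beta_I\ge\rho_i\text{ for all }i\Big\}.$$

A *load direction* is a vector $\rho^*\ge0$ with $\beta^*(\rho^*)=1$.

For unrestricted policies the capacity region is $\{\beta^*\le1\}$; see [11].

**Definition 3 (Exhaustive policy).** A policy is *exhaustive* if, for all $t$, every queue in $B(t)\setminus B(t+1)$ is cleared in slot $t$.

Such a policy may idle, stay with empty queues, and replace some members of a schedule while keeping others.

**Definition 4 (Guaranteed fraction of capacity).** Fix $T_s$. Let $\gamma_K$ be the supremum of all $\gamma$ with the following property. For every family with schedules of size at most $K$ and all traffic with $\beta^*<\gamma$, some exhaustive policy is strongly stable.

### 3.2 Two Classical Tools

**Lemma 1 (Hardy and Littlewood [9]).** Let $p>1$ and $x_0,\dots,x_{m-1}\ge0$. Put $x_0^*=0$, and $x_k^*=\max_{1\le n\le k}\frac1n\sum_{l=1}^nx_{k-l}$ for $k\ge1$. Then

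$$\sum_{k<m}(x_k^*)^p\le\Big(\frac p{p-1}\Big)^p\sum_{k<m}x_k^p.$$

The family $\mathcal I$ is a *matroid* if, whenever $I,I'\in\mathcal I$ and $|I|<|I'|$, some $j\in I'\setminus I$ satisfies $I+j\in\mathcal I$. We use the standard notions of base, rank, closure, minor and fundamental circuit [16]. The next lemma is the well-known local form of this axiom.

**Lemma 2.** If $\mathcal I$ is not a matroid, then after relabeling there is a set $H$ disjoint from $\{1,2,3\}$ such that

$$H\cup\{1\},\ H\cup\{2,3\}\in\mathcal I,\qquad H\cup\{1,2\},\ H\cup\{1,3\}\notin\mathcal I.$$

*Proof.* Choose a violating pair $I,I'$ with $|I\setminus I'|$ minimal. The set $I\setminus I'$ is nonempty. Label one of its members 1 and put $H=I-1$. By minimality, $H$ can be augmented by a member of $I'$, and the result can be augmented again. Label these members 2 and 3. Neither of them augments $I$. ∎

## 4 A Throughput Guarantee for General Systems

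### 4.1 The Policy and Its Intuition

Assume $\beta^*>0$, and let $\beta$ attain the minimum in Definition 2.

**Random Exhaustive (RE) policy.** Draw $D_0,D_1,\dots$ independently with $\mathbb P(D_k=I)=\beta_I/\beta^*$. In round $k$, switch to $D_k$ and drop each of its queues after the first slot of the round in which that queue is cleared. The round ends when the last one is cleared.

This extends random polling [12] to sets of queues. Sampling from a fractional decomposition is also used in perpetual scheduling [14].

A round lasts as long as its slowest queue requires. Among $K$ queues, the unluckiest has typically waited up to about $\ln K$ times its mean time between visits, which suggests a loss of $\ln K$. The difficulty is that one long round lengthens later rounds, on as many time scales as there are different loads.

### 4.2 Stability of the RE Policy

**Theorem 1.** Let $p=1+\sqrt{1+\ln K}$. For every $T_s\ge0$, the RE policy is strongly stable whenever $\beta^*<1/(1+p^2)$.

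*Proof.* The full proof is in Appendix 1. It bounds the length of a round by a maximum of sums of earlier lengths. Lemma 1 controls the recent terms of all these sums at once, and independence of the draws controls the remote terms. The result is a contraction in $L^p$. ∎

## 5 An Asymptotically Matching Bound for All Exhaustive Policies

We consider traffic in which all queues have the same means $\lambda$ and $\mu$, in two cases:

- **(a)** $A_i(t)\equiv\lambda$ and $S_i(t)\equiv\mu$, and $T_s\ge0$ is arbitrary.
- **(b)** The traffic law is arbitrary, and $T_s$ exceeds a threshold depending on $\mathcal I$ and on that law.

**Theorem 2.** For all large $K$ there is a family $\mathcal I$, with schedules of size at most $K$, that has the following property. In cases (a) and (b), if $\beta^*\ge1/(\ln K-7\ln\ln K)$, then every exhaustive policy satisfies $\liminf_{t\to\infty}|\mathbf Q(t)|/t>0$ almost surely.

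We first develop a test for instability. Suppose that $\mathcal I$ consists of the subsets of $I_1,\dots,I_J$, where $|I_j\cap I_{j'}|\le c$ for $j\ne j'$. For $\kappa>0$, define

$$\tau(X)=\min_{\mathcal C\subseteq\{1,\dots,J\}}\Big\{|\mathcal C|+\kappa\Big|X\setminus\bigcup_{j\in\mathcal C}I_j\Big|\Big\},\qquad V(q)=\int_0^\infty\tau(\{i:q_i>y\})\,dy.$$

Thus $\tau$ is a covering number with a penalty $\kappa$ for each uncovered queue. It is monotone. It falls by at most $\kappa$ when one queue is removed, and by at most 1 when a subset of a single $I_j$ is removed. In particular, $V$ is monotone and $V(q)\le\kappa|q|$.

Label slot $t$ with the smallest $j$ for which $B(t)\subseteq I_j$. A *session* is a maximal interval of slots with one label. For an interval $\mathcal T$, put

$$g(\mathcal T)=(\tau(\mathcal N)-1)\min_iA_i(\mathcal T)-(1+\kappa c)\max_iS_i(\mathcal T).$$

**Lemma 3.** Under an exhaustive policy, every finite session $\mathcal T=[s,s')$ satisfies $V(\mathbf Q(s'))\ge V(\mathbf Q(s))+g(\mathcal T)$.

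*Proof.* Let $j$ be the label of the session and $j'$ the next label. Put $q=\mathbf Q(s)$, $a=\min_iA_i(\mathcal T)$ and $b=\max_iS_i(\mathcal T)$.

Let $R\subseteq I_j$ be the set of queues cleared in $\mathcal T$. Each $i\in R$ has $q_i\le b$. Let $X$ be the set of queues that are scheduled in $\mathcal T$ but never cleared in it. Exhaustiveness gives $X\subseteq B(s')\subseteq I_{j'}$, so $|X|\le c$.

We modify $q$ in three steps.

1. Add $a$ to every coordinate. This raises $V$ by $a\tau(\mathcal N)$.
2. Set the coordinates in $R$ to zero. Only level sets with $y<a+b$ change, and each loses a subset of $I_j$. So $V$ falls by at most $a+b$.
3. Replace each coordinate $i\in X$ by $(q_i+a-b)^+$. This lowers $V$ by at most $\kappa cb$.

The resulting vector is at most $\mathbf Q(s')$ in every coordinate, and the claim follows by monotonicity. ∎

**Lemma 4.** Suppose that $\lambda(\tau(\mathcal N)-1)>\mu(1+\kappa c)$. In cases (a) and (b), every exhaustive policy satisfies $\liminf_t|\mathbf Q(t)|/t>0$ almost surely.

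*Proof.* We first find $\delta>0$ such that, almost surely,

$$|\mathbf Q(s)|\ge\delta s-o(s)\quad\text{at the starting times }s\text{ of sessions}.\tag{1}$$

In case (a), $g(\mathcal T)$ is a positive multiple of $|\mathcal T|$, so Lemma 3 gives (1).

In case (b), the law of large numbers gives an integer $L$ with $\mathbb E\,g([0,L))>0$. Cut time into consecutive intervals of length $L$. Since $\tau(\mathcal N)>1$, the function $g$ is superadditive over adjacent intervals. It also satisfies $|g(\mathcal T)|\le C|\mathcal T|$.

Every session after the first begins with $T_s$ SWITCH slots. Hence at most $1+s/T_s$ of the length-$L$ intervals are split by a session boundary up to time $s$. Lemma 3 and the strong law give

$$V(\mathbf Q(s))\ge\frac sL\,\mathbb E\,g([0,L))-2CL\Big(1+\frac s{T_s}\Big)-o(s).$$

This proves (1) when $T_s$ is large.

Now let $t$ be any slot, and let $s$ be the start of its session, which may be infinite. Since $\tau(\mathcal N)>1$, no $I_j$ equals $\mathcal N$, so some queue receives no service in this session. Therefore

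$$|\mathbf Q(t)|\ge\max\{\delta s-KS_{\max}(t-s),\ \lambda(t-s)\}-o(t).$$

For $0\le s\le t$, the maximum is at least a fixed positive multiple of $t$. ∎

The ratio of integral to fractional covers is at most $1+\ln K$ [13], and random set systems are the standard examples that come close to this bound. We need such an example with small intersections.

**Lemma 5.** Put $\ell=\ln K$, $d=\lceil\ell^2\rceil$ and $m=\lfloor K(\ell-6\ln\ell)/d\rfloor$. For all large $K$ there are a set $\mathcal N$ and subsets $I_1,\dots,I_K$ of size at most $K$ such that:

1. every queue lies in exactly $d$ of the subsets;
2. any two of the subsets share at most $d$ queues;
3. $\tau(\mathcal N)\ge m$ for $\kappa=d^{-2}$.

The proof is in Appendix 2.

*Proof of Theorem 2.* Use the family of Lemma 5, for which $\kappa c=1/d$. Put $\rho=\lambda/\mu$. Giving weight $\rho/d$ to each $I_j$ shows that $\beta^*\le\rho K/d$. Hence, for large $K$,

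$$\rho(\tau(\mathcal N)-1)\ge\beta^*\frac{d(m-1)}K\ge\frac{\ell-6\ln\ell-o(1)}{\ell-7\ln\ell}>1+\frac1d.$$

Lemma 4 now applies. ∎

Constant traffic realizes every rational load, so Theorems 1 and 2 give the following.

**Corollary 1.** For every $T_s\ge0$ and all large $K$,

$$\ln K-7\ln\ln K\le\frac1{\gamma_K}\le1+\big(1+\sqrt{1+\ln K}\big)^2.$$

In particular, $\gamma_K=(1+o(1))/\ln K$.

## 6 Nearly Delay-Optimal Exhaustive Scheduling for Matroids

For nondegenerate traffic, every policy has $\bar Q=\Omega(1/\epsilon)$ at utilization $1-\epsilon$ [5, 11]. On a matroid, exhaustive service comes within a polylogarithmic factor of this bound.

**Theorem 3.** Let $\mathcal I$ be a matroid of rank $K$. Fix a load direction $\rho^*$, the service means, $A_{\max}$, $S_{\max}$ and $T_s\ge0$. There are $C$ and $\epsilon_0>0$ such that, whenever $0<\epsilon\le\epsilon_0$ and $\rho\le(1-\epsilon)\rho^*$, some exhaustive policy has

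$$\bar Q\le\frac C\epsilon\ln^{K-1}\frac1\epsilon.$$

In particular, every load with $\beta^*<1$ is stabilized by an exhaustive policy.

Constants in this section depend only on the data fixed in the theorem.

### 6.1 The Exchange Policy

Let $r$ be the rank function. Clearly $\rho^*(X)\le r(X)$ for all $X$. Choose a maximal vector $\sigma\ge\rho^*$ satisfying the same inequalities, and call $X$ *tight* if $\sigma(X)=r(X)$. By maximality, every queue lies in a tight set. By submodularity, unions of tight sets are tight. Hence $\mathcal N$ is tight.

Choose a maximal chain of tight sets $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq\mathcal N$. Give each *block* $E=F_l\setminus F_{l-1}$ the minor with rank function $r_E(X)=r(X\cup F_{l-1})-r(F_{l-1})$. A union of one base from each block is a base of $\mathcal I$. Since the chain is maximal, there is $\eta>0$ such that every block satisfies

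$$\sigma(E)=r_E(E),\qquad\sigma(X)\le r_E(X)-\eta\quad\text{for }\emptyset\ne X\subsetneq E.\tag{2}$$

Blocks of rank zero receive no traffic and are ignored. By (2), the other blocks have no loops.

The policy works with queues padded by dummy jobs. Write $W_X(t)=\sum_{i\in X}Q_i(t)/\mu_i$ for the workload of $X$. Divide time into *frames* of $L\ge3$ slots, where $L$ is chosen later. Put

$$v=KS_{\max}/\mu_{\min},\qquad h=(1+v)L,\qquad h'=h+1/\mu_{\min}.$$

**Exchange policy.** The schedule consists of one base from each block.

1. In every slot, add an independent random number of dummy jobs, at most $S_{\max}$, to queue $i$, so that its total arrival rate is $(1-\epsilon)\sigma_i\mu_i$.
2. At the start of each frame, if a block has $W_E<h$, add dummy jobs to one of its queues until $h\le W_E\le h'$.
3. After each slot, treat the queues cleared in it one at a time. If $i$ is such a queue and $B$ is the current base of its block, replace $i$ by a longest queue $j$ for which $B-i+j$ is a base. The choice $j=i$ is allowed.

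From now on $Q_i$, $A_i$ and $\lambda_i$ refer to the padded system, and $\mathbf Q(t)$ includes any jobs added in step 2 at time $t$. Padded queues dominate real ones, so clearing a padded queue also clears the real one. The policy is therefore exhaustive for the real system.

A block workload falls by at most $v$ per slot, so $W_E(t)\ge L$ at all times.

The idea is that capacity is lost only when a queue is cleared and in the switch that follows. While a long queue occupies one position of a base, the remaining positions are overloaded, by (2). Their queues therefore grow, and clearings become rare.

### 6.2 Queue Length Bound

Assume $\epsilon\le\eta/(2K)$. For $Z\subseteq\mathcal N$, define the bounded martingale differences

$$\Delta_Z(t)=\sum_{i\in Z}\frac{A_i(t)-\lambda_i-\mathbb 1\{i\in B(t)\}(S_i(t)-\mu_i)}{\mu_i}.$$

Call a frame *regular* if $\sum_{t\in\mathcal T}\Delta_Z(t)\ge-\eta|\mathcal T|/4$ for every $Z$ and every interval $\mathcal T$ in the frame with $|\mathcal T|\ge n_0$. We apply Azuma's inequality and a union bound over at most $2^NL^2$ choices. This shows that, for a suitable $n_0=\lceil C\ln L\rceil$, a frame is regular with probability at least $1-1/L$, given the past.

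Say that a queue *persists* on an interval $\mathcal T$ if it is scheduled throughout $\mathcal T$ and is cleared in no slot of $\mathcal T$ except possibly the last. Persistence passes to subintervals. On a single slot, every scheduled queue persists.

**Lemma 6.** Let $\mathcal T$ be an interval in a regular frame. Suppose that a set $X$ of $k<r_E(E)$ queues of a block $E$ persists on $\mathcal T$. Then $\mathcal T$ can be partitioned into intervals on each of which $k+1$ queues of $E$ persist. The number of intervals is at most $C$ if $k=0$, and at most $C\ln L$ if $k\ge1$.

*Proof.* Let $Z=E\setminus\operatorname{cl}(X)$, where the closure is taken in the block.

*Claim.* Suppose that $t\in\mathcal T$, $j\in Z$ and $Q_j(t)\ge y>0$. Then at most two consecutive subintervals of $\mathcal T$, starting at $t$, cover $\mathcal T\cap[t,t+\lceil y/S_{\max}\rceil)$, and on each of them a queue of $E\setminus X$ persists.

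A queue of length at least $y$ needs at least $\lceil y/S_{\max}\rceil$ slots to be cleared. This proves the claim if $j\in B(t)$.

Otherwise, let $\Gamma+j$ be the fundamental circuit of $j$, where $\Gamma\subseteq B(t)\cap E$. Since $j\notin\operatorname{cl}(X)$, we have $\Gamma\not\subseteq X$. If $\Gamma$ persists on the rest of $\mathcal T$, we are done.

If not, let $u\ge t$ be the first slot in which a member of $\Gamma$ is cleared. Then $u$ is not the last slot of $\mathcal T$, and $\Gamma$ persists on $[t,u]$. As $\Gamma+j$ is dependent, $j$ is not scheduled in $[t,u]$. Hence $Q_j(u+1)\ge y$.

Let $i$ be the first member of $\Gamma$ treated in step 3 after slot $u$. The current base $B$ still contains $\Gamma$, so $B-i+j$ is a base. The queue $j'$ that replaces $i$ therefore has length at least $y$. Both $X$ and the cleared queues not yet treated lie in $B-i$, whereas $j'\notin B-i$. Thus $j'\in B(u+1)\setminus X$, and $j'$ persists for the next $\lceil y/S_{\max}\rceil$ slots. The claim follows.

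If $k=0$, then $Z=E$. Since $W_E\ge L$, the claim applies in every slot with $y=\mu_{\min}L/N$. A bounded number of applications covers $\mathcal T$.

If $k\ge1$, then (2) applied to $\operatorname{cl}(X)$ gives $\sigma(Z)\ge r_E(E)-k+\eta$. Exactly $r_E(E)-k$ members of $Z$ are scheduled in each slot of $\mathcal T$. Hence

$$W_Z(t+1)-W_Z(t)\ge\Delta_Z(t)+\eta-\epsilon K\ge\Delta_Z(t)+\eta/2\qquad(t\in\mathcal T).$$

Let $s$ be the first slot of $\mathcal T$. By regularity, $W_Z(s+n)\ge\eta n/4$ whenever $n\ge n_0$ and $s+n\in\mathcal T$. The claim thus applies at time $s+n$ with $y=\mu_{\min}\eta n/(4N)$.

Cover the first $n_0$ slots by single slots, and then apply the claim repeatedly. Each application either reaches the end of $\mathcal T$ or multiplies the elapsed time by at least a fixed factor greater than one. So $C\ln L$ intervals suffice. ∎

**Lemma 7.** Call a slot *lost* if it is a SWITCH slot or if some queue is cleared in it. Let $U$ be the number of lost slots in a frame, and let $\mathcal F$ be the history at the start of the frame. There is a constant $C_1$, independent of $\epsilon$ and $L$, such that

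$$\mathbb E[U\mid\mathcal F]\le C_1\ln^{K-1}L,\qquad\mathbb E[U^2\mid\mathcal F]\le C_1L.$$

*Proof.* In a regular frame, apply Lemma 6 to a block for $k=0,\dots,r_E(E)-1$. This partitions the frame into at most $C\ln^{K-1}L$ intervals, on each of which a whole base of the block persists. In such an interval, queues of the block can be cleared only in the last slot.

Each clearing slot causes at most $T_s$ SWITCH slots, and at most $T_s$ SWITCH slots are inherited from earlier frames. Summing over the blocks gives $U\le C\ln^{K-1}L$ in a regular frame. An irregular frame has probability at most $1/L$, and $U\le L$ always. ∎

*Proof of Theorem 3.* Choose

$$L=\big\lceil2^KvC_1\,\epsilon^{-1}\ln^{K-1}(1/\epsilon)\big\rceil,$$

and take $\epsilon_0\le\eta/(2K)$ so small that $3\le L\le\epsilon^{-2}$.

Fix a block $E$. Apart from step 2, its workload changes by $\Delta_E(t)-\epsilon r_E(E)$ in a slot that is not lost. In a lost slot the change is larger by at most $v$. The change over frame $n$ is therefore at most

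$$G_n=\sum_{t=nL}^{(n+1)L-1}\Delta_E(t)-\epsilon L+vU.$$

We have $\ln L\le2\ln(1/\epsilon)$ and $\epsilon^2L^2\le L$. Lemma 7 then gives

$$\mathbb E[G_n\mid\mathcal F]\le-\epsilon L/2,\qquad\mathbb E[G_n^2\mid\mathcal F]\le CL.$$

Put $Y_n=(W_E(nL)-h')^+$. Step 2 never raises the workload above $h'$, so $Y_0=0$ and $Y_{n+1}\le(Y_n+G_n)^+$. Consequently

$$\mathbb EY_{n+1}^2\le\mathbb EY_n^2-\epsilon L\,\mathbb EY_n+CL.$$

Summing over $n$ shows that the averages of $\mathbb EY_n$ are at most $C/\epsilon$. Throughout frame $n$ we have $W_E\le Y_n+CL$. Adding over the blocks gives $\bar Q\le C(L+1/\epsilon)$, which is the stated bound.

Finally, a nonzero load with $\beta^*<1$ satisfies the hypothesis with $\rho^*=\rho/\beta^*$ and all small $\epsilon$. ∎

## 7 A Quadratic Queue Length Bound Outside Matroids

**Theorem 4.** Suppose that $\mathcal I$ is not a matroid. There is a load direction $\rho^*$ with the following property. Let $S_i(t)\equiv1$, and let the arrivals be independent Bernoulli variables with means $(1-\epsilon)\rho_i^*$. Then for every $T_s\ge0$, every exhaustive policy has

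$$\bar Q\ge\frac{c_0}{K^2\epsilon^2}\qquad\text{for }0<\epsilon\le c_0/K,$$

where $c_0>0$ is an absolute constant.

Take $H$ and the queues $1,2,3$ from Lemma 2. Put $\rho_i^*=1$ on $H$, $\rho_i^*=1/2$ on $\{1,2,3\}$, and $\rho_i^*=0$ elsewhere. Giving weight $1/2$ to each of $H\cup\{1\}$ and $H\cup\{2,3\}$ shows that $\beta^*(\rho^*)\le1$. Equality holds because either $H\ne\emptyset$ or queues 1 and 2 conflict.

Say that a slot has *type I* if every queue of $H\cup\{1\}$ has a departure in it, and *type II* if every queue of $H\cup\{2,3\}$ has one. All other slots are *bad*. Queues 2 and 3 are not scheduled in type I slots, and queue 1 is not scheduled in type II slots.

**Lemma 8.** If $\bar Q<\infty$, the expected long-run fraction of bad slots is at most $3K\epsilon$.

*Proof.* Let $d_i\in\{0,1\}$ be the number of departures from queue $i$ in a slot. We claim that

$$\mathbb 1\{\text{the slot is bad}\}\le(1-d_1-d_2)+(1-d_1-d_3)+3\sum_{i\in H}(1-d_i).$$

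If some $i\in H$ has $d_i=0$, the right side is at least 1. Otherwise the first two terms are nonnegative, and they both vanish only in slots of type I or II. This proves the claim.

Strong stability makes the mean departure rates equal to the arrival rates. The right side therefore has long-run mean $(2+3|H|)\epsilon\le3K\epsilon$. ∎

*Proof of Theorem 4.* Assume $\bar Q<\infty$ and $\epsilon\le1/4$. Let $R(t)=\sum_{s<t}(A_2(s)-A_3(s))$. Outside bad slots, $Q_2-Q_3$ has the same increments as $R$. In a bad slot the increments differ by at most one. We show that exhaustive service must repeatedly bring $Q_2-Q_3$ back near zero, and that this requires many bad slots.

Let $\sqrt n$ be a multiple of 8. Consider a window made of five consecutive intervals $\mathcal T_1,\dots,\mathcal T_5$ of length $n$. Let $\mathcal E$ be the event that both of the following hold:

- queues 1 and 2 each receive at least $n/4$ jobs in each of the five intervals;
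- $R(t')-R(t)\ge3\sqrt n$ for all $t\in\mathcal T_1\cup\mathcal T_2$ and $t'\in\mathcal T_4\cup\mathcal T_5$.

The steps of $R$ have mean zero and variance in $[15/32,1/2]$. By the Berry–Esseen theorem, for large $n$ the walk gains at least $7\sqrt n$ over $\mathcal T_3$ with probability bounded away from zero. On each side of $\mathcal T_3$, Kolmogorov's inequality keeps it within $2\sqrt n$ of its value at the adjacent endpoint of $\mathcal T_3$ with probability at least $3/4$. These three events are independent, and together they imply the second condition. The first condition holds with probability tending to one, uniformly in $\epsilon$. Hence $\mathbb P(\mathcal E)\ge p_0$ for $n\ge n_1$, where $p_0>0$ and $n_1$ are absolute constants.

Let $b$ be the number of bad slots in the window. We claim that

$$\mathbb 1_{\mathcal E}\le\frac b{\sqrt n}+\frac{256}{n^2}\sum_{t\text{ in the window}}|\mathbf Q(t)|.\tag{3}$$

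We may assume that $\mathcal E$ holds and that $b<\sqrt n$.

Suppose that each of the five intervals contains slots of both types. Then $\mathcal T_1\cup\mathcal T_2$ contains a type II slot $s$ and a later type I slot $t$ with only bad slots between them. Thus $t-s\le\sqrt n$. Queues 2 and 3 lie in $B(s)\setminus B(t)$, so both are cleared in $[s,t)$. It follows that $Q_2(t),Q_3(t)\le\sqrt n$. The same holds at some $t'\in\mathcal T_4\cup\mathcal T_5$. Therefore

$$R(t')-R(t)\le2\sqrt n+b<3\sqrt n,$$

which contradicts $\mathcal E$.

So some interval lacks one of the two types. In that interval, queue 1 or queue 2 has fewer than $\sqrt n$ departures. This queue ends the interval with at least $n/4-\sqrt n\ge n/8$ jobs. It grows by at most one per slot, so it holds at least $n/16$ jobs in each of the last $n/16$ slots of the interval. This proves (3).

Take expectations in (3) and average over consecutive windows. Lemma 8 gives

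$$p_0\le15K\epsilon\sqrt n+1280\,\bar Q/n.$$

Let $\sqrt n$ be the largest multiple of 8 not exceeding $p_0/(30K\epsilon)$. When $K\epsilon$ is small, we have $n\ge n_1$ and $\sqrt n\ge p_0/(60K\epsilon)$. Then $\bar Q\ge p_0n/2560$, which proves the theorem. ∎

For $T_s=0$, Max-Weight has $\bar Q=O(1/\epsilon)$ on the same traffic [5], so the quadratic growth is caused by exhaustiveness. Theorems 3 and 4 together give a characterization.

**Corollary 2.** Fix $\mathcal I$ and $T_s\ge0$. Consider uniformly bounded traffic with fixed service means and load $(1-\epsilon)\rho^*$, as $\epsilon\downarrow0$. The following are equivalent.

1. $\mathcal I$ is a matroid.
2. For every load direction and all such traffic, exhaustive policies attain $\bar Q=O(\epsilon^{-1}\ln^{K-1}(1/\epsilon))$.
3. For every load direction and all such traffic, exhaustive policies attain $\bar Q=o(\epsilon^{-2})$.

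## 8 Examples

### 8.1 Polling Systems with Several Servers

If any $K$ queues may be served together, the schedules form a uniform matroid and Theorem 3 applies. With three queues and $K=2$ at critical load, the fluid version of the exchange rule is the switched arrival system of Chase, Serrano and Ramadge [4], which is chaotic. This is why our proof counts clearings and does not try to follow a periodic plan.

### 8.2 Directional-Antenna Systems

The four-beam system simulated in [11] is a partition matroid, so exhaustive service loses no capacity there.

By contrast, consider an antenna with ten beams, one of which is active at a time. For each pair of beams there is one client, and it can be served by exactly those two beams. Then $N=45$, $K=9$ and $c=1$. For $\kappa=1/3$,

$$\tau(\mathcal N)=\min_{0\le k\le10}\Big\{10-k+\frac13\binom k2\Big\}=8.$$

A common load $\rho$ gives $\beta^*=5\rho$. By Lemma 4, in cases (a) and (b) every exhaustive policy is unstable when $\beta^*>20/21$.

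### 8.3 Signalized Intersections

The intersection simulated in [11] has eight queues and six maximal schedules, each of size two. A loopless matroid of rank two on eight elements has at least seven bases, so this family is not a matroid. By Theorem 4, it has a traffic pattern that forces $\bar Q=\Omega(\epsilon^{-2})$ on every exhaustive controller.

## 9 Conclusion

In the worst case, exhaustive service retains a fraction $(1+o(1))/\ln K$ of the capacity. It is delay-optimal up to logarithmic factors along all load directions exactly when the schedules form a matroid.

Three questions remain open. We do not know whether the logarithmic factor in Theorem 3 is needed. Both of our policies use the rates, and we do not know whether the same guarantees are possible without them. Finally, we have proved Theorem 2 for random traffic only when the overhead is large.

## Appendix 1: Proof of Theorem 1

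Put $\pi_i=\mathbb P(i\in D_k)$. Then $\rho_i\le\beta^*\pi_i$ and $\sum_i\pi_i\le K$. Queues with $\pi_i=0$ receive no jobs and are ignored.

By hypothesis we can choose $\delta$ with $\beta^*/(1-\beta^*)<\delta<p^{-2}$. Then $\lambda_i/(\mu_i-\lambda_i)<\delta\pi_i$. So there are numbers $\lambda_i<a_i<s_i<\mu_i$ with

$$\frac{a_i}{s_i-a_i}\le\delta\pi_i.$$

**A recursion for the round lengths.** Let round $k$ start at time $t_k$, and put $T_k=t_{k+1}-t_k$. Define

$$\xi_k=\max_i\sup_{n\ge0}\max\big\{A_i([t_k,t_k+n))-a_in,\ \ s_in-S_i([t_k,t_k+n))\big\}.$$

Suppose inductively that $t_k$ is finite. It is a stopping time, so $\xi_k$ has the law of $\xi_0$. By Hoeffding's inequality, $\xi_0$ has all moments.

A round contains at most $KT_s$ SWITCH slots. If $i\in D_k$ is not cleared in the first $n$ slots of the round, then

$$0\le Q_i(t_k+n)\le Q_i(t_k)-(s_i-a_i)n+2\xi_k+KT_sS_{\max}.$$

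Hence $T_k$ is finite, and

$$T_k\le1+\max_{i\in D_k}\frac{Q_i(t_k)+2\xi_k+KT_sS_{\max}}{s_i-a_i}.\tag{4}$$

For $1\le n\le k$, let $\chi_{ikn}$ indicate that $i$ belongs to none of $D_{k-n+1},\dots,D_{k-1}$, with $\chi_{ik1}=1$. Every job in queue $i$ at time $t_k$ arrived during or after the last round in which $i$ was drawn, if there was one. Thus

$$Q_i(t_k)\le\sum_{n=1}^k\chi_{ikn}(a_iT_{k-n}+\xi_{k-n}).\tag{5}$$

Combining (4) and (5) gives

$$T_k\le\delta\max_{i\in D_k}\ \pi_i\sum_{n=1}^k\chi_{ikn}T_{k-n}+Z_k,\tag{6}$$

where

$$Z_k=C\Big(1+\xi_k+\sum_i\sum_{n=1}^k\chi_{ikn}\xi_{k-n}\Big).$$

By the Cauchy–Schwarz inequality, the $L^p$ norm of $\chi_{ikn}\xi_{k-n}$ is at most $C(1-\pi_i)^{(n-1)/(2p)}$. Therefore $\sup_k\mathbb EZ_k^p<\infty$. By induction on (6), every $T_k$ lies in $L^p$.

**A contraction.** Fix $m\ge1$. For a random sequence $X=(X_k)$, write

$$\|X\|=\Big(\sum_{k<m}\mathbb E|X_k|^p\Big)^{1/p}.$$

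Put $w_i=\lfloor(p-1)^2/\pi_i\rfloor$. Since $(p-1)^2=1+\ln K$, we have $w_i\ge1$ and

$$\ln K\le\pi_iw_i\le(p-1)^2.$$

Split the sum in (6) at $n=w_i$. With $T_k^*$ defined as in Lemma 1, we obtain

$$T_k\le\delta(p-1)^2T_k^*+\delta\max_iY_{ik}+Z_k,\tag{7}$$

where

$$Y_{ik}=\pi_i\sum_{w_i<n\le k}\mathbb 1\{i\in D_k\}\chi_{ikn}T_{k-n}.$$

Applying Lemma 1 on each sample path gives $(p-1)^2\|T^*\|\le p(p-1)\|T\|$.

The length $T_{k-n}$ is a function of the traffic and of $D_0,\dots,D_{k-n}$. It is therefore independent of $\mathbb 1\{i\in D_k\}\chi_{ikn}$, which has mean $\pi_i(1-\pi_i)^{n-1}$. Minkowski's inequality gives

$$\|Y_i\|\le\pi_i^{1+1/p}\,\frac{(1-\pi_i)^{w_i/p}}{1-(1-\pi_i)^{1/p}}\,\|T\|\le p\Big(\frac{\pi_i}K\Big)^{1/p}\|T\|.$$

The second step uses $1-(1-\pi_i)^{1/p}\ge\pi_i/p$ and $(1-\pi_i)^{w_i}\le e^{-\pi_iw_i}\le1/K$. As $\sum_i\pi_i\le K$, it follows that

$$\big\|\max_iY_i\big\|\le\Big(\sum_i\|Y_i\|^p\Big)^{1/p}\le p\|T\|.$$

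Taking norms in (7) yields $\|T\|\le\delta p^2\|T\|+\|Z\|$. Since $\delta p^2<1$ and $\|T\|<\infty$, we conclude that $\|T\|\le Cm^{1/p}$, with $C$ independent of $m$.

**Strong stability.** Minkowski's inequality and the same independence, applied to (5), give $\|(Q_i(t_k))_k\|\le Cm^{1/p}$ for every $i$. Because $p\ge2$,

$$\sum_{k<m}\mathbb E\big[T_k^2+|\mathbf Q(t_k)|^2\big]\le Cm.$$

Each round lasts at least one slot, so $t_m\ge m$. Hence

$$\sum_{t<m}\mathbb E|\mathbf Q(t)|\le\sum_{k<m}\mathbb E\big[T_k\big(|\mathbf Q(t_k)|+NA_{\max}T_k\big)\big]\le Cm,$$

and $\bar Q<\infty$. ∎

## Appendix 2: Proof of Lemma 5

Take $N=\lfloor K^2/(2d)\rfloor$ queues. Independently for each queue, choose $d$ of the indices $1,\dots,K$ uniformly at random, and put the queue in the corresponding sets. Property 1 holds by construction.

The size $|I_j|$ is binomial with mean at most $K/2$. For $j\ne j'$, the size $|I_j\cap I_{j'}|$ is binomial with mean at most $d/2$. By Chernoff's bound, the probability that some set has more than $K$ members or that property 2 fails is at most

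$$Ke^{-K/6}+K^2e^{-d/6}=o(1).$$

Now fix $m$ of the indices, and put $x=m/(K-d)$. For large $K$ we have $x\le1/2$, $dx\le\ell-6\ln\ell+1$ and $dx^2\le1$. A given queue therefore avoids all $m$ sets with probability at least

$$(1-x)^d\ge e^{-dx-dx^2}\ge e^{-2}\ell^6/K.$$

So for large $K$ the number of uncovered queues is binomial with mean at least $K\ell^4/16$. It is below $K\ell^4/32$ with probability at most $e^{-K\ell^4/128}$. There are at most $2^K$ choices of the indices. Hence, with probability $1-o(1)$, every collection of at most $m$ sets leaves at least $K\ell^4/32$ queues uncovered.

For large $K$, the penalty of such a collection is at least $K\ell^4/(32d^2)\ge m$. Any larger collection costs more than $m$. Thus $\tau(\mathcal N)\ge m$, and all the required properties hold together with positive probability. ∎

## References

1. M. Armony and N. Bambos. Queueing dynamics and maximal throughput scheduling in switched processing systems. *Queueing Systems* 44, 2003.
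2. M. A. A. Boon, I. J. B. F. Adan, E. M. M. Winands and D. G. Down. Delays at signalised intersections with exhaustive traffic control. arXiv:1408.0137.
3. G. Celik, S. C. Borst, P. A. Whiting and E. Modiano. Dynamic scheduling with reconfiguration delays. *Queueing Systems* 83, 2016.
4. C. Chase, J. Serrano and P. J. Ramadge. Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems. *IEEE Transactions on Automatic Control* 38, 1993.
5. A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72, 2012.
6. M. Feuillet, A. Proutière and P. Robert. Random capture algorithms: fluid limits and stability. *Information Theory and Applications Workshop*, 2010.
7. S. Foss and G. Last. Stability of polling systems with exhaustive service policies and state-dependent routing. *Annals of Applied Probability* 6, 1996.
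8. J. Ghaderi, S. Borst and P. Whiting. Queue-based random-access algorithms: fluid limits and stability issues. arXiv:1302.5945.
9. G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica* 54, 1930.
10. J. van den Heuvel and S. Thomassé. Cyclic orderings and cyclic arboricity of matroids. *Journal of Combinatorial Theory, Series B* 102, 2012.
11. P.-C. Hsieh, I-H. Hou and X. Liu. Delay-optimal scheduling for queueing systems with switching overhead. arXiv:1701.03831, 2017.
12. L. Kleinrock and H. Levy. The analysis of random polling systems. *Operations Research* 36, 1988.
13. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13, 1975.
14. M. Mendoza-Cadena, A. Merino, M. A. Nielsen and K. Schewior. Combinatorial perpetual scheduling: existence and computation of low-height schedules. arXiv:2602.11826, 2026.
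15. J. R. Perkins and P. R. Kumar. Stable, distributed, real-time scheduling of flexible manufacturing/assembly/disassembly systems. *IEEE Transactions on Automatic Control* 34, 1989.
16. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
17. L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37, 1992.
18. C.-H. Wang, S. T. Maguluri and T. Javidi. Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598, 2017.
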